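\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent\emph{#1.}---\ }{\hfill$\square$\par\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\five}{\langle5,5,5\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\title{A lower bound of~$125$ multiplications for the complex group algebras that realize~$5\times5$ matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
If a finite group realizes~$5\times5$ matrix multiplication through the triple product property of Cohn and Umans, then every bilinear algorithm for its complex group algebra uses at least~$125$ multiplications. This bound is attained; the previous one was~$100$. The proof needs no computer. It rests on a new inequality for the order of such groups and on a new lower bound for the rank of products of matrix algebras.
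\end{abstract}

\section{Introduction}
Strassen's algorithm~\cite{strassen} started a long search for cheap products of small matrices. For~$5\times5$ matrices, Makarov~\cite{makarov} replaced the trivial~$125$ multiplications by~$100$, Sedoglavic~\cite{sedoglavic} obtained~$99$, and Moosbauer and Poole~\cite{moosbauer} have reached~$93$.

Sedoglavic's note ends with the remark that the group-theoretic approach of Cohn and Umans~\cite{cohn} cannot beat his~$99$ multiplications. This comes from a computer search by Hart, Hedtke, M\"uller-Hannemann and Murthy~\cite{hart}, which continues~\cite{hedtke} and gives the lower bound~$100$. These authors left open whether any group does better than~$125$. They listed~$25$ remaining candidates, among them the alternating group~$A_5$, for which their lower bound is~$119$.

In this note, we show that none does: over~$\C$, the number~$99$ in Sedoglavic's remark can be raised to~$125$ and no further. We first state this result and the two general bounds behind it, then give the proofs, and finish with some remarks on its scope.

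\section{A lower bound for multiplying~$5\times5$ matrices in a group}
\begin{notation}---
For a subset~$X$ of a finite group~$G$, let~$Q(X)=\{xy^{-1}:x,y\in X\}$. Three nonempty subsets~$S,T,U$ have the \emph{triple product property} if~$qq'q''=1$, with~$q\in Q(S)$, $q'\in Q(T)$ and~$q''\in Q(U)$, implies~$q=q'=q''=1$. We then say that~$G$ \emph{realizes}~$\langle|S|,|T|,|U|\rangle$.

The \emph{rank}~$R(A)$ of a complex algebra~$A$ is the least~$r$ for which there are linear forms~$f_j,g_j$ and elements~$w_j$ with
\begin{equation}\label{eq:algo}
xy=\sum_{j=1}^{r}f_j(x)\,g_j(y)\,w_j\qquad(x,y\in A).
\end{equation}
\end{notation}
The triple product property is preserved by permuting the three sets~\cite[Lemma~2.1]{cohn} and by translating each of them on the right. It allows one to read the matrix product off one product in~$\C[G]$, so the resulting algorithm costs~$R(\C[G])$ multiplications.

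\begin{theorem}\label{th:main}---
Let~$G$ be a finite group that realizes~$\five$. Then
\[R(\C[G])\geq125.\]
Moreover, if~$|G|<68$ then~$G\cong A_5$.
\end{theorem}
The cyclic group~$C_5$ gives an example of equality, namely~$C_5\times C_5\times C_5$ with its three factors. The proof uses two bounds that hold in all sizes.

\begin{theorem}\label{th:order}---
If a finite group~$G$ realizes~$\langle m_1,m_2,m_3\rangle$ with all~$m_i\geq2$, then
\begin{equation}\label{eq:order}
\frac{m_1m_2m_3}{|G|}\leq1+\left(\frac1{m_1-1}+\frac1{m_2-1}+\frac1{m_3-1}\right)^{-1}.
\end{equation}
In particular, a group that realizes~$\langle n,n,n\rangle$ has order at least~$3n^3/(n+2)$.
\end{theorem}
Neumann's inequality~$m_1(m_2+m_3-1)\leq|G|$ from~\cite{neumann} is weaker than~(\ref{eq:order}) whenever~$m_1-1<(m_2-1)(m_3-1)$. For~$\five$ it gives~$45$, and~(\ref{eq:order}) gives~$54$. For very large~$n$, triangle removal gives more, namely~$n^2=o(|G|)$; see Pratt~\cite[Corollary~2.9]{pratt}.

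\begin{theorem}\label{th:rank}---
Put~$\lambda(1)=1$, $\lambda(2)=7$, $\lambda(3)=18$ and~$\lambda(d)=2d^2+d-2$ for~$d\geq4$. For the product of complex matrix algebras~$A=\prod_k\C^{d_k\times d_k}$, we have
\[R(A)\geq\sum_k\lambda(d_k),\]
and the inequality is strict if some~$d_k$ equals~$3$.
\end{theorem}
For a single factor of size~$d\geq3$, this is Bl\"aser's bound~\cite{blaser03}. What is new is that the contributions of the factors add up, although an algorithm may share multiplications between them. This was known with~$2d^2-1$ in place of~$\lambda(d)$, by Alder and Strassen~\cite{alder}, and with~$\frac52d^2-3d$, which is better for large~$d$, by Bl\"aser~\cite{blaser00}.

\section{Where does the bound come from?}
The argument has three parts:
\begin{itemize}
\item Theorem~\ref{th:rank} deals with~$A_5$ and with almost all groups of order at least~$68$;
\item Theorem~\ref{th:order} and its proof deal with almost all groups of order at most~$56$;
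\item the other groups have an abelian normal subgroup of index at most~$4$, and a counting argument in that subgroup excludes them.
\end{itemize}

\subsection{The rank of a product of matrix algebras}
We use an idea from Yang's work~\cite{yang} on the formats~$\langle n,2,m\rangle$, which builds on work of Shitov (see also~\cite{tsyganov}): normalizing an algorithm at a generic matrix of rank one produces commuting diagonal matrices, and their relations force extra multiplications. We combine it with a substitution made in all factors at once, and we examine the case of equality.

\begin{proof}[Proof of Theorem~\ref{th:rank}]
Fix an algorithm~(\ref{eq:algo}). Let~$N=\dim A$, $V=\bigoplus_k\C^{d_k}$ and~$m=\dim V$. For~$u,v\in V$, write~$uv^\top$ for~$(u_kv_k^\top)_k\in A$. Call~$k$ \emph{large} if~$d_k\geq3$. Split~$V=V'\oplus V''$, where~$V'$ consists of the first two coordinates of each large summand and the first coordinate of each other summand, and~$V''$ consists of the remaining coordinates.

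\smallskip\noindent\emph{Substitution.}
The~$f_j$ span the dual of~$A$. So there are a set~$K$ of~$\dim V''$ indices and a nonempty Zariski open set of vectors~$u$, with all~$u_k\neq0$, on which the forms~$v\mapsto f_j(uv^\top)$, $j\in K$, are a basis of the dual of~$V''$. For such a~$u$ and for~$v'\in V'$, a unique~$v\in v'+V''$ satisfies~$f_j(uv^\top)=0$ for all~$j\in K$. This defines a rational map~$z(u,v')=uv^\top$.

The forms~$g_j$, $j\notin K$, have no common zero~$y\neq0$. Otherwise, let~$c$ be a nonzero column of some~$y_k$. By~(\ref{eq:algo}), all the forms~$x\mapsto\varphi^\top x_kc$ lie in the span of the~$f_j$, $j\in K$. A nonzero one among them vanishes on~$uv^\top$ for all~$v\in V''$: choose~$\varphi^\top u_k=0$ if~$d_k\geq2$, and~$\varphi=1$ if~$d_k=1$. This contradicts the choice of~$K$.

Let~$I$ be the set of~$j$ for which~$f_j(z(u,v'))$ is not identically zero. It is disjoint from~$K$. The map~$g:A\to\C^I$, $y\mapsto(g_j(y))_{j\in I}$, therefore satisfies
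\begin{equation}\label{eq:kerg}
\dim\ker g\leq r-|I|-|K|.
\end{equation}

\smallskip\noindent\emph{Normalization.}
Fix~$(u,v')$ such that all~$v'_k$ are nonzero and~$z=z(u,v')=uv^\top$ satisfies~$f_j(z)\neq0$ for all~$j\in I$. Define
\[W:\C^I\to A,\quad\xi\mapsto\sum_{j\in I}f_j(z)\xi_jw_j,\qquad D(x)=\operatorname{diag}\bigl(f_j(x)/f_j(z)\bigr)_{j\in I}.\]
If~$x$ is a value or a directional derivative of the map~$z(\cdot,\cdot)$, then~$f_j(x)=0$ for~$j\notin I$, and so
\begin{equation}\label{eq:WDg}
xy=WD(x)g(y)\qquad(y\in A).
\end{equation}
These products span~$A$, so~$W$ is onto. The space~$Y=\{y:zy=0\}$ has dimension~$N-m$. Since~$D(z)$ is the identity, $Y$ contains~$\ker g$ and~$g(Y)\subseteq\ker W$. The quotient~$\Delta=\ker W/g(Y)$ thus has dimension~$\delta=|I|-2N+m+\dim\ker g$, and~(\ref{eq:kerg}) gives
\begin{equation}\label{eq:delta}
r\geq2N-\dim V'+\delta.
\end{equation}

\smallskip\noindent\emph{Commutation.}
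Let~$M\subseteq V$ be the sum of the large summands. Choose~$\tilde v,p,q\in V'$ such that, for every large~$k$,
\[v_k^\top p_k=0,\qquad\tilde v_k^\top p_k=1,\qquad v_k^\top q_k=1.\]
Choose~$u^{(1)},u^{(2)},u^{(3)}\in M$ as follows. If~$d_k\geq4$, their~$k$-th components are independent modulo~$u_k$. If~$d_k=3$, the first two are independent modulo~$u_k$ and the third is zero. Let~$x_0=z(u,\tilde v)$. For~$i=1,2,3$, let~$x_i$ be the derivative of~$z(\cdot,v')$ at~$u$ in the direction~$u^{(i)}$, so that
\[x_i=u^{(i)}v^\top+u\dot v_i^\top\quad\text{with }\dot v_i\in V''.\]
Write~$D_i=D(x_i)$. For~$\mu\in M$ and~$i\geq1$, we have~$x_ip\mu^\top=0$ and~$x_0p\mu^\top=u\mu^\top=zq\mu^\top$. By~(\ref{eq:WDg}), we may define maps~$M\to\Delta$ by
\[\gamma_i\mu=D_ig(p\mu^\top)\quad(i=1,2,3),\qquad\gamma_0\mu=D_0g(p\mu^\top)-g(q\mu^\top).\]
Since~$x_iY\subseteq zA$ for~$0\leq i\leq3$, the map~$WD_i$ induces~$\beta_i:\Delta\to A/zA$. The~$D_i$ commute, so for~$1\leq i,j\leq3$,
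\begin{equation}\label{eq:comm}
\beta_i\gamma_j=\beta_j\gamma_i,\qquad\beta_0\gamma_i-\beta_i\gamma_0=\iota_i,\qquad\text{where }\iota_i\mu=u^{(i)}\mu^\top\bmod zA.
\end{equation}
The images of~$\iota_1,\iota_2,\iota_3$ span a space of dimension
\[\ell=\sum_{k\text{ large}}d_k\min(3,d_k-1).\]
By~(\ref{eq:delta}), it remains to prove~$\ell\leq3\delta$, strictly if some~$d_k=3$.

\smallskip\noindent\emph{Counting.}
Put~$\Gamma_i=\im\gamma_i$ and~$\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$. Define~$B$ on~$\Delta^3$ and~$L$ on~$M^3$ by
\begin{align*}
B(\xi_1,\xi_2,\xi_3)&=\beta_1\xi_1+\beta_2\xi_2+\beta_3\xi_3,\\
L(c_1,c_2,c_3)&=(\gamma_2c_3-\gamma_3c_2,\ \gamma_3c_1-\gamma_1c_3,\ \gamma_1c_2-\gamma_2c_1).
\end{align*}
Then~$BL=0$ by~(\ref{eq:comm}). Let~$\{h,i,j\}=\{1,2,3\}$, with~$\gamma_h$ of least rank. The~$h$-th coordinate of~$L$ has image~$\Gamma_i+\Gamma_j$ and does not involve~$c_h$. Hence
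\begin{equation}\label{eq:L}
\begin{split}
\rk L&\geq\dim(\Gamma_i+\Gamma_j)+\operatorname{codim}(\ker\gamma_i\cap\ker\gamma_j)\\
&\geq\dim(\Gamma_i+\Gamma_j)+\dim\Gamma_h\geq\dim\Gamma.
\end{split}
\end{equation}
Using~(\ref{eq:comm}) again, we obtain
\begin{equation}\label{eq:chain}
\ell\leq\dim(\im B+\beta_0\Gamma)\leq\rk B+\dim\Gamma\leq3\delta-\rk L+\dim\Gamma\leq3\delta.
\end{equation}

\smallskip\noindent\emph{Equality.}
Suppose that~$\ell=3\delta$ and that some~$d_k=3$. Equality in~(\ref{eq:L}) shows that~$\gamma_1,\gamma_2,\gamma_3$ have equal rank, so~(\ref{eq:L}) holds with equality for every~$h$. Thus these maps have the same kernel, and the sum~$\Gamma_1+\Gamma_2+\Gamma_3$ is direct. Equality in~(\ref{eq:chain}) shows that~$\ker B=\im L$, that~$\beta_0$ is injective on~$\Gamma$, and that~$\beta_0\Gamma\cap\im B=0$.

Take~$\mu\neq0$ in the~$k$-th summand, so that~$\iota_3\mu=0$ and~$\iota_1\mu\neq0$. Then~$\beta_0\gamma_3\mu=\beta_3\gamma_0\mu$, and both sides must vanish. So~$\gamma_3\mu=0$, whence~$\gamma_1\mu=0$, and~$(0,0,\gamma_0\mu)=L(c_1,c_2,c_3)$ for some~$c_i$. The first two coordinates give~$\gamma_3c_2=\gamma_3c_1=0$. Then the third gives~$\gamma_0\mu=0$. Now~(\ref{eq:comm}) yields~$\iota_1\mu=0$, a contradiction.
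\end{proof}

\subsection{The order of the group}
We count solutions of~$qq'q''=1$ by Fourier analysis, as Blasiak, Cohn, Grochow, Pratt and Umans do in~\cite{blasiak}. The additional ingredient is a trace inequality.

\begin{lemma}\label{lem:trace}---
Let~$P_1,P_2,P_3$ be Hermitian matrices with eigenvalues in~$[0,1]$. Let~$\theta_1,\theta_2,\theta_3\geq0$ and~$e=\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1$. Then
\[F=\theta_1^2\tr P_2P_3+\theta_2^2\tr P_3P_1+\theta_3^2\tr P_1P_2+2e\operatorname{Re}\tr P_1P_2P_3\geq0.\]
\end{lemma}
\begin{proof}
As~$F$ is linear in each matrix, we may assume that~$P_2$ and~$P_3$ are orthogonal projections. Put~$J=P_2+P_3-1$. Then~$F=\theta_1^2\tr P_2P_3+\tr P_1K$, where
\[K=\theta_2^2P_3+\theta_3^2P_2+e(P_2P_3+P_3P_2)=(\theta_1J+\theta_2P_3+\theta_3P_2)^2-\theta_1^2J^2.\]
By Jordan's lemma on two projections, the space is an orthogonal sum of lines and planes invariant under~$P_2$ and~$P_3$, both having rank one on each plane. On a line, $K\geq0$. On a plane, $J$ has trace zero and~$J^2$ is the scalar~$x$ equal to the trace of~$P_2P_3$ on that plane. There~$K\geq-\theta_1^2x$, and~$K$ has at most one negative eigenvalue because its trace is nonnegative. So the sum of the negative eigenvalues of~$K$ is at least~$-\theta_1^2\tr P_2P_3$. This sum is a lower bound for~$\tr P_1K$.
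\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
Let~$P_1=|S|^{-2}\sum_{s,s'\in S}ss'^{-1}\in\C[G]$, and define~$P_2,P_3$ from~$T,U$ in the same way. Their images under an irreducible unitary representation~$\pi$, of degree~$d_\pi$, satisfy the hypothesis of Lemma~\ref{lem:trace}. Call the resulting number~$F(\pi)$. By the triple product property, the coefficient of~$1$ is~$1/(m_im_j)$ in~$P_iP_j$ for~$i\neq j$, and~$1/(m_1m_2m_3)$ in~$P_1P_2P_3$. If~$\sum\theta_i=1$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
\sum_\pi d_\pi F(\pi)=\frac{|G|}{m_1m_2m_3}\Bigl(1+\sum_i\theta_i^2(m_i-1)\Bigr).
\end{equation}
The trivial representation contributes~$1$ and the other terms are nonnegative. Taking~$\theta_i$ proportional to~$1/(m_i-1)$ gives~(\ref{eq:order}).
\end{proof}

\begin{lemma}\label{lem:54}---
The following groups do not realize~$\five$: the nonabelian groups~$C_{11}\rtimes C_5$ and~$C_2^3\rtimes C_7$, and the groups of order~$54$ with a nonabelian Sylow~$3$-subgroup.
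\end{lemma}
\begin{proof}
Suppose that one of them does, and let~$N$ be its order. Take all~$\theta_i=1$, which multiplies~(\ref{eq:fourier}) for~$\theta_i=1/3$ by~$9$. Let~$x_1(\pi),x_2(\pi),x_3(\pi)\geq0$ be the three traces~$\tr\pi(P_iP_j)$, and let~$x(\pi)$ be their mean. Then
\[\sum_{\pi\neq1}d_\pi F(\pi)=\frac{21N}{125}-9,\qquad\sum_{\pi\neq1}d_\pi x(\pi)=X:=\frac N{25}-1.\]
Give~$\pi$ the weight~$d_\pi$ if its character is real, and~$2d_\pi$ otherwise. Let~$\Pi$ be a set of nontrivial irreducible representations of weight at least~$w$, closed under complex conjugation. Put~$y_i=\sum_\Pi d_\pi x_i(\pi)$ and~$y=(y_1+y_2+y_3)/3\leq X$. Conjugate representations have the same~$x_i$, so~$x_3(\pi)\leq y_3/w$ on~$\Pi$. The Frobenius norms of the matrices~$\pi(P_i)^{1/2}\pi(P_j)^{1/2}$ give~$|\tr\pi(P_1P_2P_3)|^2\leq x_1(\pi)x_2(\pi)x_3(\pi)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:weight}
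\sum_{\pi\in\Pi}d_\pi F(\pi)\geq3y-6\sqrt{y_1y_2y_3/w}\geq3y-6y^{3/2}/\sqrt w.
\end{equation}

For~$N=55$ and~$N=56$, let~$\Pi$ consist of the nonlinear irreducible representations, with~$w=10$ and~$w=7$ respectively. A linear character satisfies~$F(\pi)\geq3x(\pi)$. Hence~$21N/125-9\geq3X-6X^{3/2}/\sqrt w$. The left side is~$0.24$, respectively~$0.408$, while the right side exceeds~$1.1$, respectively~$0.58$.

For~$N=54$, let~$Z$ be the centre of the normal Sylow~$3$-subgroup; it has order~$3$. Let~$\Pi$ consist of the irreducible representations that are nontrivial on~$Z$. They have degree~$3$ or~$6$, and in degree~$3$ the group~$Z$ acts by nonreal scalars. So we may take~$w=6$. The set~$S^{-1}T$ has~$25$ elements. If~$n_c$ of them lie in the coset~$c$ of~$Z$, Plancherel's formula gives
\[\sum_{\pi\in\Pi}d_\pi\tr\pi(P_1P_2)=\frac{54}{625}\sum_c\frac{n_c(3-n_c)}3\geq\frac{36}{625},\]
because~$3$ does not divide~$25$. The same holds for the other two pairs, so~$36/625\leq y\leq29/25$. The last expression in~(\ref{eq:weight}) is concave in~$y$ and exceeds~$0.13$ at both ends of this interval. But~$21N/125-9=0.072$, and all~$F(\pi)$ are nonnegative.
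\end{proof}

\subsection{Abelian subgroups of small index}
Throughout this subsection, $S,T,U$ are sets of size~$5$ with the triple product property in~$G$, and~$H$ is an abelian normal subgroup. We often write~$H$ additively.

\begin{notation}---
The \emph{fibres} of~$S$ are its intersections with the cosets of~$H$, and its \emph{pattern} is the list of their sizes. By right translations, we move one nonempty fibre of each set into~$H$. These fibres~$S_0,T_0,U_0$ form the \emph{base}. Put
\[E_{ST}=H\cap(S\setminus S_0)^{-1}(T\setminus T_0),\qquad e_U=\min(|E_{ST}U_0|,|E_{TS}U_0|),\]
and define the other sets~$E$ and the numbers~$e_S,e_T$ by symmetry.
\end{notation}
We have~$|E_{ST}|=\sum_{c\neq H}|S\cap c|\,|T\cap c|$, the sum being over cosets. If~$E_{ST}$ is nonempty, then~$e_U\geq\max(|E_{ST}|,|U_0|)$, and~$e_U=|E_{ST}|$ only if~$E_{ST}$ is a union of cosets of the subgroup generated by~$Q(U_0)$. For index~$2$, the next lemma is contained in~\cite[Lemma~3.6]{hart}.

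\begin{lemma}\label{lem:pack}---
The subsets~$S_0^{-1}T_0U_0$, $E_{ST}U_0$ and~$E_{SU}T_0$ of~$H$ are pairwise disjoint, and the first has~$|S_0||T_0||U_0|$ elements. Consequently, the sum of any two of~$e_S,e_T,e_U$ is at most~$|H|-|S_0||T_0||U_0|$.
\end{lemma}
\begin{proof}
Suppose that~$s^{-1}tu_0=s'^{-1}ut_0$ with~$s,s'\in S$, $t\in T$, $u\in U$, $t_0\in T_0$ and~$u_0\in U_0$. Since~$t_0$ and~$u_0$ commute, $s's^{-1}\cdot tt_0^{-1}\cdot u_0u^{-1}=1$. Hence~$s=s'$, $t=t_0$ and~$u=u_0$. This proves the first sentence, and permuting~$S,T,U$ gives the second.
\end{proof}
In particular, if~$G$ is abelian then~$|G|\geq125$. A fibre~$\{s,s'\}$ has a \emph{difference}~$ss'^{-1}\in H$, defined up to sign. Three differences, one from each of~$S,T,U$, are \emph{independent}: they satisfy no nontrivial relation with coefficients in~$\{0,\pm1\}$.

\begin{lemma}\label{lem:two}---
The following cases do not occur:
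\begin{enumerate}
\item[(a)] $G$ has an abelian subgroup of index~$2$ and~$|G|\leq72$;
\item[(b)] $G=C_{13}\times S_3$;
\item[(c)] $|G|\in\{80,88\}$, the centre~$Z$ has index~$4$ and the commutator subgroup~$G'$ has order~$2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let~$H$ be any abelian subgroup of index~$2$, and take the largest fibres as base. Since~$|H|\leq44$, their sizes are~$(3,3,3)$ or, in some order, $(4,3,3)$. In the second case, say with~$|S_0|=4$, we have~$|E_{TU}|=4$ and~$|E_{ST}|=2$, so~$|H|\geq40$. Thus the sizes are~$(3,3,3)$ in~(a) and~(b), and all the sets~$E$ have four elements there.

(a) This is~\cite[Theorem~3.7]{hart}, whose proof we recall. Lemma~\ref{lem:pack} gives~$|H|\in\{35,36\}$. If~$e_U=4$, then~$Q(U_0)$ is a subgroup of order~$4$, and~$H$ has at most one such subgroup. So two of~$e_S,e_T,e_U$ are at least~$5$, and~$|H|\geq37$.

(b) Here~$H=C_{39}$. The set~$E_{ST}$ is a translate of~$\{0,b_S\}+\{0,b_T\}$, where~$b_S,b_T,b_U$ are the differences of the fibres outside~$H$, conjugated by an element outside~$H$. Since~$|E_{ST}|=4$, we have~$b_S\neq\pm b_T$.

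Suppose that~$e_U\leq6$, and put~$X=U_0+\{0,b_S\}$. If~$b_S$ has order~$3$, then it lies in~$Q(S)$, so~$|X|=6$. Also~$b_T$ then has order at least~$13$, which gives~$e_U\geq7$. Hence~$b_S$, and likewise~$b_T$, has order at least~$13$, and~$4\leq|X|<e_U$. There are two possibilities.
\begin{itemize}
\item If~$|X|=4$, then~$X$ is a progression of step~$b_S$ sharing at least two points with~$X+b_T$. So~$b_T=\pm2b_S$ and~$e_U=6$.
\item If~$|X|=5$, then~$e_U=6$ and~$X$ is a progression of step~$b_T$ sharing at least three points with~$X+b_S$. So~$b_S=\pm2b_T$.
\end{itemize}
Lemma~\ref{lem:pack} now forces~$e_S=e_T=e_U=6$. Modulo~$13$, the ratios~$b_S/b_T$, $b_T/b_U$ and~$b_U/b_S$ are all of the form~$\pm2^{\pm1}$ and have product~$1$. But neither~$2$ nor~$8$ is~$\pm1$ modulo~$13$.

(c) Among any three elements of~$H$, two have a central quotient. If~$1\neq\zeta\in Q(U)$ is central, then~$S^{-1}T$ and~$S^{-1}T\zeta$ are disjoint. Hence~$e_U\geq2|E_{ST}|$, and symmetrically. The sizes~$(4,3,3)$ would give~$|H|\geq36+8+4$. So each of our sets has pattern~$(3,2)$ for each of the three subgroups~$H=Z\cup x$, where~$x$ is a nontrivial coset of~$Z$. Its pattern modulo~$Z$ is therefore~$(2,1,1,1)$.

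Translate the sets so that they meet~$Z$ in pairs~$S_*,T_*,U_*$, and let~$s_x,t_x,u_x$ be their elements in~$x$. Lemma~\ref{lem:pack} for~$H=Z\cup x$ exhibits~$22$ distinct elements of~$Z$. They are the two elements of~$S_*^{-1}t_xu_x$ and the~$20$ elements of
\[S_*^{-1}T_*U_*\ \cup\ \bigcup_{y\neq Z}s_y^{-1}t_yU_*\ \cup\ \bigcup_{y\neq Z}s_y^{-1}u_yT_*.\]
So~$|Z|=22$, and the pair~$S_*^{-1}t_xu_x$ does not depend on~$x$. The stabilizer of a pair in~$Z$ has order at most~$2$, so it lies in~$G'$. Thus~$t_xu_x$ is constant modulo~$G'$. By symmetry, so are~$s_xt_x$ and~$s_xu_x$, and hence so is~$t_x^{-1}u_x$. This puts three distinct elements in one coset of~$G'$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:three}---
If~$H$ has index~$3$, then it is not~$C_{19}$, nor~$C_{21}$, nor~$C_2^2\times C_5$.
\end{lemma}
\begin{proof}
Suppose that it is, and take largest fibres as base. Any two sets of pattern~$(2,2,1)$ can be translated so that their fibres have equal sizes coset by coset; we always do so.

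\smallskip\noindent\emph{A fibre of size at least~$3$.}
If two sets have such a fibre, the sizes are~$(3,3,2)$, say with~$|U_0|=2$. Then~$U$ meets every coset, so~$e_S,e_T\geq3$ and~$|H|\geq24$.

Suppose that only~$S$ has one. Then~$|E_{TU}|=5$. For~$|S_0|=5$ we get~$|H|\geq20+5$, and for~$|S_0|=4$ we get~$|H|\geq16+5+2$. For~$|S_0|=3$, one of the two choices of~$(T_0,U_0)$ gives~$|E_{ST}|\geq3$, so~$|H|\geq12+5+3$. If~$|H|=20$, then~$e_U\geq4$, a contradiction. If~$|H|=21$, then~$e_S\geq6$, so~$e_S=6$ and~$e_U=3$. The latter gives~$Q(U_0)=C_3$, so~$S_0$ meets three cosets of~$C_3$. By Kneser's theorem, a sum of size~$6$ of a~$5$-element set and~$S_0$ has a nontrivial stabilizer. This stabilizer is~$C_3$, so the sum has at least~$9$ elements, a contradiction.

\smallskip\noindent\emph{Three patterns~$(2,2,1)$.}
Let~$a_S,a_T,a_U$ be the differences of the base. Let~$d_S,d_T,d_U$ be those of the other fibres of size~$2$, which lie in a coset~$Hg$, and put~$b_X=g^{-1}d_Xg$. The set~$E_{ST}$ has five elements, four of which form a translate of~$\{0,b_S\}+\{0,b_T\}$. Taking the other fibres as base exchanges the roles of~$a$ and~$b$, up to conjugation.

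If~$e_U\leq6$, then~$E_{ST}$ consists of cosets of~$\langle a_U\rangle$ and at most one further progression of step~$a_U$. If moreover~$a_U$ has order at least~$5$, then~$E_{ST}$ is a five-term progression. That order is not~$5$ or~$7$: the subgroup~$\langle a_U\rangle$ would be normal and would contain the eight distinct subset sums of~$d_S,d_T,a_U$. So the order is at least~$10$, and up to signs
\begin{equation}\label{eq:star}
\{b_S,b_T\}=\{a_U,2a_U\}\quad\text{or}\quad\{b_S,b_T\}=\{a_U,3a_U\}.
\end{equation}
Since~$e_U=5$ would require order~$5$, all the numbers~$e$ are at least~$6$. Hence~$|H|\geq20$.

Let~$|H|=20$. All the numbers~$e$ equal~$6$, for both bases, so all differences have order~$2$ or~$10$. By independence, one of~$a_S,a_T,a_U$ has order~$10$, say~$a_U$. By~(\ref{eq:star}), both~$b_S$ and~$b_T$ generate~$\langle a_U\rangle$. By~(\ref{eq:star}) for the other base, so do~$a_T$ and~$a_S$. But among three generators of~$C_{10}$, two agree up to sign.

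Let~$|H|=21$. The group~$G$ is not abelian and has odd order, so~$g$ acts on~$H$ as multiplication by~$4$ or~$16$. Suppose that~$e_U\leq6$ and that~$a_U$ has order~$3$. Then~$E_{ST}$ lies in two cosets of~$C_3$, so one of~$b_S,b_T$, say~$b_S$, lies in~$C_3$. Then~$d_S=b_S=\pm a_U$, against independence. Thus~$e_U\leq6$ implies that~$a_U$ generates~$H$ and that~(\ref{eq:star}) holds.

For each base, this applies to at least two of the indices~$S,T,U$, by Lemma~\ref{lem:pack}. We may assume that it applies to~$U$ for both bases, and to~$T$ for the first. Identify~$H$ with the integers modulo~$21$ so that~$b_U=1$, and ignore signs.
\begin{itemize}
\item The relation for~$b_U$ gives~$\{a_S,a_T\}=\{1,2\}$ or~$\{1,3\}$.
\item The relation for the generator~$a_T$ gives~$1\in\{a_T,2a_T,3a_T\}$. So~$a_T=1$ and~$a_S,b_S\in\{2,3\}$.
\item By independence, the generator~$a_U$ is neither~$1$ nor~$2$. Its relation then forces~$b_S=3=3a_U$, so~$a_U=b_T=8$.
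\item As~$b_S$ is not a generator, the relation for~$b_T$ holds, and it gives~$a_S=3$.
\end{itemize}
If~$d_X=4b_X$, then~$(a_S,a_T,d_U)=(3,1,4)$. If~$d_X=16b_X$, then~$(a_S,d_T,d_U)=(3,2,5)$. Neither triple is independent.
\end{proof}

\begin{lemma}\label{lem:four}---
If~$H$ has index~$4$, then its order is neither~$15$ nor~$16$.
\end{lemma}
\begin{proof}
Suppose that~$|H|\in\{15,16\}$. Assume first that~$S$ has a fibre of size at least~$3$, and take largest fibres as base. Then~$|T_0|=|U_0|=2$. Both~$T$ and~$U$ meet at least three cosets, so~$E_{TU}\neq\emptyset$, and therefore~$|S_0|=3$. If~$T$ misses a coset, it has two fibres of size~$2$, and the choice of~$T_0$ moves the missed coset. So we can also arrange~$E_{ST}\neq\emptyset$. This gives~$|H|\geq12+3+2$.

All patterns are thus~$(2,1,1,1)$ or~$(2,2,1,0)$. Translate the sets of the second kind so that they miss the same coset.

Suppose that there are three such sets and that their one-element fibres lie in three different cosets. Take the base in the coset where~$S$ has one element, and let~$b,c$ be the differences of~$T_0,U_0$. Then~$|E_{ST}|=|E_{SU}|=6$. So~$|H|=16$, and the three sets of Lemma~\ref{lem:pack} partition~$H$, with sizes~$4,6,6$. The second is invariant under~$c$ and the third under~$b$, so~$b$ and~$c$ have order~$2$. The first is then a coset of~$\langle b,c\rangle$. The third, being the complement of the other two, is also invariant under~$c$. Its size is therefore a multiple of~$4$, a contradiction.

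In all other cases, we can choose a base~$S_0=\{0,a\}$, $T_0=\{0,b\}$, $U_0=\{0,c\}$ for which every set~$E$ has at least three elements. If~$|H|=15$, at most one of~$a,b,c$ has order~$3$. So two of~$e_S,e_T,e_U$ are at least~$4$, against Lemma~\ref{lem:pack}.

If~$|H|=16$, then~$e_S=e_T=e_U=4$. Put
\[X_U=E_{ST}+U_0+a,\qquad X_S=E_{TU}+S_0+b,\qquad X_T=E_{US}+T_0+c.\]
The involution~$\sigma(h)=a+b+c-h$ preserves~$S_0+T_0+U_0$. By Lemma~\ref{lem:pack}, each of the pairs~$(X_U,\sigma X_T)$, $(X_S,\sigma X_U)$ and~$(X_T,\sigma X_S)$ partitions the complement of this set. Hence~$X_S=X_T=X_U$. In this four-element set, each point differs from the three others by~$\pm a$, $\pm b$ and~$\pm c$, in some order. Any three of the points then give a relation~$\pm a\pm b\pm c=0$, against independence.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Let~$G$ realize~$\five$ and put~$N=|G|$. Theorem~\ref{th:order} gives~$N\geq54$. If~$G$ is abelian, then~$R(\C[G])=N\geq125$. So assume that it is not; this excludes~$N=59,61,65,67,69,71,73$. Groups of order~$58,62,66$ or~$70$ have a cyclic subgroup of index~$2$ and are excluded by Lemma~\ref{lem:two}(a).

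\paragraph{Orders below~$68$.}
\begin{itemize}
\item For~$N=54,55,56$, Sylow's theorems show that~$G$ has an abelian subgroup of index~$2$ or is one of the groups of Lemma~\ref{lem:54}.
\item For~$N=57$ and~$N=63$, there is a normal subgroup~$C_{19}$, respectively~$C_{21}$, and Lemma~\ref{lem:three} applies.
\item If~$N=60$ and~$G\not\cong A_5$, the Sylow~$5$-subgroup is normal. The quotient either has a normal subgroup of order~$3$, or is~$A_4$ and acts trivially on~$C_5$. So~$G$ has a normal subgroup~$C_{15}$ or~$C_2^2\times C_5$, and Lemma~\ref{lem:four} or~\ref{lem:three} applies.
\item For~$N=64$, Lemma~\ref{lem:four} applies, by the classical fact that~$G$ has an abelian normal subgroup of order~$16$. To recall why, take a normal subgroup~$Z$ of order~$4$; it is central in a subgroup~$C$ of order~$32$. An element of order~$4$ in~$C/Z$ gives an abelian subgroup of order~$16$. If there is none, then~$C/Z=\F_2^3$, and a nonzero bivector in the kernel of the commutator map~$\Lambda^2\F_2^3\to Z$ gives one, since it is decomposable. The number of abelian subgroups of index~$2$ in a~$2$-group is zero or odd, so~$G$ normalizes one of those in~$C$.
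\end{itemize}
Only~$A_5$ is left. Its character degrees are~$1,3,3,4,5$, and Theorem~\ref{th:rank} gives
\[R(\C[A_5])>1+18+18+34+53=124.\]

\paragraph{Orders from~$68$ on.}
Suppose that~$R(\C[G])\leq124$. Let~$\nu_d$ be the number of irreducible characters of degree~$d$ and let~$c=|G'|$, so that~$\nu_1=N/c$. If~$N$ is odd, then~$N\geq75$ and~$\nu_2=0$, and Theorem~\ref{th:rank} gives~$R(\C[G])\geq2N-\nu_1\geq5N/3\geq125$. So~$N$ is even. Since~$\lambda(d)\geq7d^2/4$ for~$d\geq2$, we have
\begin{equation}\label{eq:c}
N\,\frac{7c-3}{4c}\leq124.
\end{equation}
For~$N\geq78$, as~$c$ divides~$N$, this leaves two cases.
\begin{itemize}
\item $c=3$ and~$N=78$. The Sylow~$13$-subgroup is normal and meets~$G'$ trivially, so~$G=C_{13}\times S_3$. Lemma~\ref{lem:two}(b) applies.
\item $c=2$ and~$N\leq90$. The commutator is a nondegenerate alternating form over~$\F_2$ on the quotient by the centre. This quotient has order~$4^j$, where~$2\cdot4^j$ divides~$N$. So~$j=1$ and~$N\in\{80,88\}$, and Lemma~\ref{lem:two}(c) applies.
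\end{itemize}
For~$N=74$ and~$N=76$, we have~$c=37$ and~$c=19$, and~(\ref{eq:c}) fails. For~$N=68$, the only group without an abelian subgroup of index~$2$ is~$C_{17}\rtimes C_4$ with faithful action. It has~$\nu_4=4$, hence rank at least~$136$.

Finally, let~$N=72$. By Lemma~\ref{lem:two}(a), $G$ has no abelian subgroup of index~$2$. So it has no nilpotent subgroup of index at most~$2$. The centralizer of~$G'$ is nilpotent, hence~$c\geq4$ and~$\nu_1\leq18$. A group whose character degrees are~$1$ and~$2$ has an abelian subgroup of index~$2$ or a centre of index~$8$~\cite[Theorem~12.11]{isaacs}, and in the latter case it is nilpotent. Thus some degree is at least~$3$. Theorem~\ref{th:rank} and~$\sum d^2\nu_d=72$ give
\[3\nu_1\geq8+9\nu_3+4\varepsilon+24\nu_4+52(\nu_6+\nu_8),\qquad\nu_1+\nu_3\equiv0\pmod4,\]
where~$\varepsilon=\min(1,\nu_3)$. As~$\nu_1$ divides~$72$, either~$\nu_1=12$ and~$\nu_4=1$, or~$\nu_1=18$, $\nu_3=2$ and~$\nu_4\leq1$. Tensoring with a linear character of order~$3$ changes the determinant of a representation of degree~$4$, so~$\nu_4\neq1$.

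This leaves~$c=4$ and~$\nu_2=9$. The Sylow~$2$-subgroup~$P$ contains~$G'$, so it is normal. Since~$G$ is not nilpotent, it induces an automorphism of order~$3$ on~$P$, and~$P$ is~$C_2^3$ or the quaternion group. In the first case all degrees divide~$9$, by It\^o's theorem. In the second, $G'$ contains~$P$. Both are contradictions, and Theorem~\ref{th:main} is proved.\hfill$\square$

\section{Concluding remarks}
\begin{remark}---
The group~$A_5$ does realize~$\five$; this is attributed to Neumann~\cite{neumann} in~\cite{hart}. By Theorem~\ref{th:main}, it is the unique smallest such group.
\end{remark}

\begin{remark}---
Inequality~(\ref{eq:order}) is an equality for infinitely many formats. We claim no novelty for the triples that show this. For a prime power~$q\geq3$, the affine group of~$\F_q$ realizes~$\langle q-1,q-1,2\rangle$ through the stabilizers of~$0$ and~$1$ and the subgroup generated by~$x\mapsto1-x$. For~$\langle4,4,4\rangle$, take the group~$\F_2^2\times\F_2^2\times\F_2$ of order~$32$ with the law
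\[(a,b,c)(a',b',c')=(a+a',b+b',c+c'+\det(a,b')).\]
The three subgroups are~$\{(a,0,0)\}$, $\{(0,b,0)\}$ and~$\{(a,a,h(a))\}$, where~$h(0)=0$ and~$h(a)=1$ otherwise.
\end{remark}

\begin{remark}---
The algebra of this last group is~$\C^{16}\times\C^{4\times4}$. So a lower bound of~$64$ for~$\langle4,4,4\rangle$, analogous to Theorem~\ref{th:main}, would imply that~$4\times4$ matrix multiplication has rank at least~$48$. The analogous bound~$n^3$ is false for~$n=40$, by~\cite[Section~2]{cksu}.
\end{remark}

\begin{remark}---
As in~\cite{hart}, the cost bounded here is that of the whole product in~$\C[G]$. Theorem~\ref{th:main} does not cover algorithms that compute only part of this product, nor group algebras in positive characteristic.
\end{remark}

\end{document}
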